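\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[mathscr]{eucal}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\1{{\mathbf{1}}}
\def\NC{\mathscr{NC}}
\def\cube{\square}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{\bf\Large The total variation of the M\"obius inverse\\ of $k$-additive capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $V_k(n)$ be the largest value of $\sum_A|m(A)|$, where $m$ is the M\"obius inverse of a normalized, at most $k$-additive capacity on $n$ elements. For fixed $k$ and large $n$, we prove that $V_3(n)$ has exact order $n^{3/4}$, that $V_4(n)$ has order $n$ up to logarithmic factors, and that $V_k(n)\leqslant n^{k/2-3/4+o(1)}$ for every $k\geqslant3$. Monotonicity therefore always gains a factor $n^{1/4-o(1)}$ on the Bohnenblust--Hille bound, which is sharp for bounded set functions. We also give lower bounds of order $n^{k/2-1}$ for even $k$ and $n^{k/2-1+1/(k+1)}$ for odd $k$; a gap remains for $k\geqslant5$. The same estimates hold for the interaction and Banzhaf interaction transforms.
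\end{abstract}

\noindent{\bf Keywords:} M\"obius inverse, $k$-additive capacity, monotone polynomial, Bohnenblust--Hille inequality

\noindent AMS Classification: 05, 06, 42, 91

\section{Introduction}
The M\"obius inverse of a capacity lists the coefficients of the multilinear polynomial which represents it. The $k$-additive capacities \cite{gra97} are those for which this polynomial has degree at most $k$. They are the usual model when a Choquet integral is fitted to data, and the M\"obius coefficients are then the unknowns. One would like to know how large these unknowns can be.

Grabisch and Miranda \cite{grmi15} found the exact range of each single coefficient $m(A)$ of a normalized capacity. This range depends on $|A|$ but not on the number $n$ of elements. It does not tell how many coefficients can be large together. That is measured by the \textit{total variation} $\sum_A|m(A)|$, which is the composition norm of Gilboa and Schmeidler \cite{gisc95} and serves as a penalty in model fitting \cite{fchd12}. Let $V_k(n)$ be its maximum over normalized, at most $k$-additive capacities. Clearly $V_1(n)=1$, and the list of vertices of the 2-additive polytope \cite{micogi06} gives $V_2(n)=3$ for $n\geqslant2$. For $k\geqslant3$ the vertices are not known, and related polyhedra are provably hard to describe \cite{grti26}.

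The best general estimate that we know of ignores monotonicity. The Bohnenblust--Hille inequality on the Boolean cube \cite{ble01,demape19} gives $V_k(n)=O(n^{(k-1)/2})$ for fixed $k$, and random signs show that this is sharp for bounded set functions of degree $k$. Recent work \cite{iva26,stv26} concerns the dependence of the constant on $k$. For monotone functions, the linear Fourier coefficients were studied in \cite{fhkl16}. The $\ell_1$ bound of O'Donnell and Zhao \cite{odzh18} for nonnegative polynomials, applied to the partial derivatives, gives the exponent $(k-1)/2$ again.

We show that this exponent is never the right one for capacities. For every fixed $k\geqslant 3$ it can be lowered by $1/4$, up to an arbitrarily small loss, and it cannot be lowered by more than $1/2$. For $k=3$ the exact order of $V_k(n)$ is $n^{3/4}$, and for $k=4$ it is $n$ up to logarithmic factors. For odd $k$ our examples come from traces of powers of matrices, and they beat the random construction by a power of $n$. The main tool for the general upper bound is a dimension-free existence result for random vectors with prescribed moments (Lemma~\ref{lem:moment}). We then transfer the estimates to the interaction transforms, and we compare the $k$-additive capacities with the convex hull of the $\{0,1\}$-valued ones, proposed as a substitute in \cite{grla22}.

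\section{Preliminaries}
Let $N=\{1,\ldots,n\}$. A \textit{normalized capacity} is a function $\mu:2^N\to[0,1]$, nondecreasing for inclusion, with $\mu(\varnothing)=0$ and $\mu(N)=1$. Its \textit{M\"obius inverse} $m^\mu$ is defined by $\mu(A)=\sum_{B\subseteq A}m^\mu(B)$. We write $\NC^{\leqslant k}(N)$ for the polytope of normalized capacities with $m^\mu(B)=0$ whenever $|B|>k$, and
\[
V_k(n)=\max_{\mu\in\NC^{\leqslant k}(N)}\|m^\mu\|_1,\qquad \|m^\mu\|_1=\sum_{A\subseteq N}|m^\mu(A)|.
\]
Throughout, $k\geqslant3$ is fixed, $D=k-1$, and $n$ is large. The notation $a\lesssim b$ means $a\leqslant Cb$, where $C$ depends only on $k$ and, when it is present, on a parameter $\eps>0$. We write $a\asymp b$ if also $b\lesssim a$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{S_p}$ is the Schatten norm and $\preceq$ is the positive semidefinite order. Tensors are identified with multilinear forms.

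We use two classical results. The first is \textit{hypercontractivity} \cite{odo14}. For a polynomial $P$ of degree at most $d$ in independent uniform signs or standard Gaussians, all norms $\|P\|_{L_q}$, $1\leqslant q<\infty$, are equivalent, with constants depending only on $d$ and $q$. The probability that $|P|>t\|P\|_{L_2}$ is at most $C_d\exp(-c_dt^{2/d})$. The equivalence of norms also holds for $P$ with values in a Euclidean space. In particular, the maximum of the norms of $n^{O(1)}$ such polynomials, each of $L_2$ norm at most 1, has $L_2$ norm $\lesssim n^\eps$.

The second is the \textit{noncommutative Khintchine inequality} \cite{lupi91}. If $M=\sum_r\gamma_rM_r$, where the $M_r$ are matrices and the $\gamma_r$ are independent signs or standard Gaussians, then for every integer $q\geqslant1$
\begin{equation}\label{eq:nck}
\EE\tr(MM^\top)^q\leqslant C_q\max\Big\{\tr\Big(\sum_rM_rM_r^\top\Big)^q,\ \tr\Big(\sum_rM_r^\top M_r\Big)^q\Big\}.
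\end{equation}

Let $\cube=[-1,1]^n$. To $\mu\in\NC^{\leqslant k}(N)$ we associate
\[
f(x)=\sum_{B\subseteq N}m^\mu(B)\prod_{i\in B}\frac{1+x_i}{2}.
\]
This polynomial takes the values of $\mu$ at the vertices of $\cube$. Being multilinear, it satisfies $0\leqslant f\leqslant1$ and $g_i:=\partial_if\geqslant0$ on $\cube$. Put $b_i=g_i(0)$, which is also the mean of $g_i$ over the vertices. Let $T$ be the constant symmetric tensor of the $k$th derivatives of $f$, and $\|T\|_1$ the sum of the absolute values of its entries. The slice $T_i=T(e_i,\cdot,\ldots,\cdot)$ is the tensor of the $D$th derivatives of $g_i$. Finally, with independent uniform signs $s_1,\ldots,s_D$, let
\[
\bar g_i(x_1,\ldots,x_D)=\EE\, g_i\Big(\frac{s_1x_1+\cdots+s_Dx_D}{2D}\Big)\qquad(x_j\in\RR^n).
\]
It has degree at most $D$ and is even in each $x_j$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] $\sum_ig_i(x)\lesssim1$ for $x\in\frac12\cube$. In particular $\s_{}\!$\ignorespaces
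$\sum_ib_i\lesssim1$, and $\sum_i\bar g_i\lesssim1$ on $\cube^D$.
\item[(ii)] $|T_i(x_1,\ldots,x_D)|\leqslant(2D)^D\,\bar g_i(x_1,\ldots,x_D)$ on $\cube^D$.
\item[(iii)] $\|m^\mu\|_1\lesssim n^{k/2-1}+\|T\|_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The sum is the derivative at $0$ of $t\mapsto f(x+t\1)$, a polynomial of degree at most $k$ which is bounded by 1 on $[-\frac12,\frac12]$.

(ii) Insert the factor $s_1\cdots s_D$ in the expectation defining $\bar g_i$. Only the part which is odd in every $x_j$ survives, and it equals $(2D)^{-D}T_i(x_1,\ldots,x_D)$. Now use $g_i\geqslant0$.

(iii) A monomial of degree at most $k$ in the $x_i$, expanded in the variables $(1+x_i)/2$, has coefficients of total size at most $3^k$. So it suffices to bound the coefficients of $f$. By hypercontractivity $\|g_i\|_{L_2}\lesssim\|g_i\|_{L_1}=b_i$. By Cauchy--Schwarz, the coefficients of degree $j\geqslant1$ of $f$ then have total size $\lesssim n^{(j-1)/2}\sum_ib_i$. Use this for $j\leqslant k-1$.
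\end{proof}

\section{Bounds of the total variation}
Our main result is the following.

\begin{theorem}\label{th:main}
Let $k\geqslant3$ be fixed.
\begin{enumerate}
\item[(a)] $V_3(n)\asymp n^{3/4}$.
\item[(b)] $n\lesssim V_4(n)\lesssim n\log^6n$.
\item[(c)] $V_k(n)\lesssim n^{k/2-3/4+\eps}$ for every $\eps>0$.
\item[(d)] $V_k(n)\gtrsim n^{k/2-1}$, and $V_k(n)\gtrsim n^{k/2-1+1/(k+1)}$ if $k$ is odd.
\end{enumerate}
\end{theorem}

Table~\ref{tab:exp} shows the first exponents. This section proves (d), (a) and (b). Part (c) is proved in Section~\ref{sec:upper}.

\begin{table}[htb]
\begin{center}
\begin{tabular}{|l|cccccccc|}\hline
$k$ & 1&2&3&4&5&6&7&8\\ \hline
capacities, lower bound & 0&0&$3/4$&1&$5/3$&2&$21/8$&3\\
capacities, upper bound & 0&0&$3/4$&1&$7/4$&$9/4$&$11/4$&$13/4$\\ \hline
bounded set functions & 0&$1/2$&1&$3/2$&2&$5/2$&3&$7/2$\\ \hline
\end{tabular}
\end{center}
\caption{Exponent of $n$ in the largest total variation.}
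\label{tab:exp}
\end{table}

\begin{proof}[Proof of (d)]
Let $F$ be a polynomial of degree $k$, not necessarily multilinear, which is nondecreasing in each variable on $\cube$. Let $L(F)>0$ be the sum of the absolute values of the coefficients of its squarefree monomials of degree $k$. Restricting $F$ to the vertices and normalizing gives an element of $\NC^{\leqslant k}(N)$, whence
\begin{equation}\label{eq:conv}
V_k(n)\geqslant L(F)/\max_\cube|F|.
\end{equation}

Take first $h=\sum_{|S|=k}\pm\prod_{i\in S}x_i$ with random signs. By Hoeffding's inequality and a union bound over $i$ and the vertices, some choice of signs gives $|\partial_ih|\leqslant Cn^{k/2}$ on $\cube$ for all $i$. Then $F=h+Cn^{k/2}\sum_ix_i$ is nondecreasing, $|F|\lesssim n^{k/2+1}$ and $L(F)=\binom nk$. This gives the first bound.

Now let $k=2j+1$ and $d=\lceil n^{j/(j+1)}\rceil$, so that $n/d\asymp d^{1/j}$. Let $v_1,\ldots,v_n$ be independent and uniform in $\{\pm d^{-1/2}\}^d$, and put
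\[
P_i=v_iv_i^\top-\frac1dI,\qquad X(x)=\sum_ix_iP_i,\qquad R=\max_{x\in\cube}\|X(x)\|_{S_{2j}}.
\]
Since
\[
\partial_i\tr X^k=k\Big(|X^jv_i|^2-\frac1d\tr X^{2j}\Big)\geqslant-\frac kdR^{2j},
\]
the polynomial $F=\tr X^k+\frac kdR^{2j}\sum_ix_i$ is nondecreasing on $\cube$, where it satisfies $|F|\leqslant R^k+kR^{2j}n/d$.

We claim that $\EE R\lesssim n/d$. By duality $R=\max_B\sum_i|\tr P_iB|$, where $B$ runs over the symmetric matrices in the unit ball of the norm dual to $S_{2j}$. These have $\|B\|_{S_2}\leqslant1$, so $\EE|\tr P_iB|\leqslant\sqrt2/d$. Symmetrization and the contraction principle \cite{leta91} give, with new independent signs $s_i$,
\[
\EE R\leqslant\frac{\sqrt2\,n}d+4\,\EE\Big\|\sum_is_iP_i\Big\|_{S_{2j}}.
\]
We have $P_i^2\preceq v_iv_i^\top+d^{-2}I$. The operator norm of a random $d\times n$ sign matrix with $d\leqslant n$ is $O(\sqrt n)$ in every fixed $L_q$, so $\EE\|\sum_iP_i^2\|^j\lesssim(n/d)^j$. By (\ref{eq:nck}) the last expectation in the display is $\lesssim d^{1/(2j)}(n/d)^{1/2}\asymp n/d$, which proves the claim.

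The coefficient of $x_1\cdots x_k$ in $F$ is $\sum_\pi\tr(P_{\pi(1)}\cdots P_{\pi(k)})$, summed over the permutations of $\{1,\ldots,k\}$. As a multilinear polynomial in the signs of the coordinates of $v_1,\ldots,v_k$, it has degree $2k$ and nonnegative coefficients. In $\tr(P_1\cdots P_k)$, the closed walks through $k$ distinct indices give distinct monomials, each with coefficient $d^{-k}$. So this polynomial has $L_2$ norm $\gtrsim d^{-k/2}$. By hypercontractivity and symmetry,
\[
\EE L(F)\gtrsim n^kd^{-k/2}\quad\text{and}\quad\|L(F)\|_{L_2}\lesssim\EE L(F).
\]
The Paley--Zygmund and Markov inequalities now give vectors $v_i$ for which both $L(F)\gtrsim n^kd^{-k/2}$ and $R\lesssim n/d$. By (\ref{eq:conv}),
\[
V_k(n)\gtrsim\frac{n^kd^{-k/2}}{(n/d)^k}=d^{k/2}\geqslant n^{k/2-1+1/(k+1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (a)]
By (d) and Lemma~\ref{lem:basic}, we have to show $\|T\|_1\lesssim n^{3/4}$. The even part $b_i+\frac12T_i(x,x)$ of $g_i$ is nonnegative on $\cube$. Put $q_i(x)=b_i+|T_i(x,x)|$. By Lemma~\ref{lem:basic}(i) and homogeneity, $\sum_iq_i\lesssim1$ on $\cube$. For a uniform vertex $\xi$ we have $\EE T_i(\xi,\xi)=0$, hence $\EE q_i(\xi)\leqslant5b_i$. Moreover
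\begin{equation}\label{eq:cs}
|T_i(x,y)|\leqslant5\sqrt{q_i(x)q_i(y)}\qquad(x,y\in\cube).
\end{equation}
If $b_i=0$ this holds because $g_i=0$. Otherwise, evaluate the even part at $sx\pm ty$ with $s=\frac12\sqrt{b_i/q_i(x)}$ and $t=\frac12\sqrt{b_i/q_i(y)}$.

Let $u_1,\ldots,u_n$ be vertices of $\cube$, and let $Y=\mathrm{sign}(\sum_j\xi_ju_j)$ coordinatewise, with $\mathrm{sign}\,0=0$. Then $\EE\xi_jY=\kappa u_j$, where $\kappa=\frac1n\EE|\sum_j\xi_j|\asymp n^{-1/2}$. Given $i$, choose signs $\sigma_j$ with $\sigma_jT_i(e_j,u_j)\geqslant0$. Apply (\ref{eq:cs}) to $x=(\sigma_j\xi_j)_j$ and $y=Y$, and take expectations:
\begin{equation}\label{eq:round}
\sum_j|T_i(e_j,u_j)|\lesssim\sqrt{n\,b_i\,\EE q_i(Y)}.
\end{equation}

We use this twice. Let $M_j=\max_{x,y\in\cube}|T_j(x,y)|$, and choose $u_j$ with $M_j=\sum_i|T_j(e_i,u_j)|$. By symmetry $T_j(e_i,u_j)=T_i(e_j,u_j)$. Since $Y$ does not depend on $i$, summing (\ref{eq:round}) over $i$ and applying Cauchy--Schwarz gives $\sum_jM_j\lesssim\sqrt n$.

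Next fix $i$ and let $u_j$ be the vector of signs of the $j$th row of $T_i$. Then (\ref{eq:round}) gives $\|T_i\|_1\lesssim\sqrt{nb_i(b_i+M_i)}$. Therefore
\[
\|T\|_1\lesssim\sqrt n\,\Big(\sum_ib_i\Big)^{1/2}\Big(\sum_i(b_i+M_i)\Big)^{1/2}\lesssim n^{3/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
It suffices to prove $\|T_i\|_1\lesssim b_i\,n\log^6n$ for each $i$. Let $A$ be the Hessian of $g_i$ at $0$, and $\lambda=C\log n$ with $C$ large. Call a centered random vector \textit{small} if its coordinates are polynomials of degree at most 2 in Gaussians, with variances at most $\lambda^{-2}$. Such a vector leaves $\cube$ with probability at most $n^{-20}$. All coefficients of $g_i$ are at most $b_i$ in absolute value, so this event contributes at most $b_i$ to each expectation below.

The even part of $g_i$ is $b_i+\frac12A(x,x)$, so $\langle A,\Cov X\rangle\geqslant-4b_i$ for small $X$. Apply this to Gaussian vectors with covariances $P/\lambda^2$ and $(I-P)/\lambda^2$, where $P$ is an orthogonal projection. (Quadratic forms are tested in this way in \cite{chwi04}.) As $\tr A=0$, we get $|\langle A,P\rangle|\leqslant4b_i\lambda^2$, hence $\|A\|_{S_1}\leqslant8b_i\lambda^2$. Lemma~\ref{lem:basic}(ii) now gives, for small and possibly dependent $X,Y,Z$,
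\begin{equation}\label{eq:four}
|\EE T_i(X,Y,Z)|\lesssim b_i+b_i\lambda^2\big(\|\Cov X\|+\|\Cov Y\|+\|\Cov Z\|\big).
\end{equation}

Let $S$ be the symmetric tensor of the signs of the entries of $T_i$, and define $\Sigma_{ab}=n^{-2}\sum_{c,e}S_{ace}S_{bce}$. This matrix is positive semidefinite with diagonal at most 1. Let $P_1$ be its spectral projection for $[0,2]$, and $P_t$ the one for $(t,2t]$, $t=2,4,8,\ldots$. Then $S$ is the sum of $O(\log^3n)$ tensors $S'=(P_r\otimes P_s\otimes P_t)S$. Consider one of them, with $t\leqslant r,s$ by symmetry. For independent standard Gaussian vectors $\gamma,\gamma'$, put
\[
X=\frac{\sqrt t}\lambda P_r\gamma,\qquad Y=\frac{\sqrt t}\lambda P_s\gamma',\qquad Z=\frac1{n\lambda}S'(\gamma,\gamma',\cdot).
\]
Each of $tP_r$, $tP_s$ is dominated by $I$ or by $\Sigma$, and $\lambda^2\Cov Z\preceq P_t\Sigma$. So the three vectors are small, and their covariances have norm at most $2t/\lambda^2$. Since $\EE T_i(X,Y,Z)=t\langle T_i,S'\rangle/(n\lambda^3)$, (\ref{eq:four}) gives $|\langle T_i,S'\rangle|\lesssim b_in\lambda^3$. Sum over $S'$.
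\end{proof}

\section{The upper bound for arbitrary $k$}\label{sec:upper}
The proof of (c) has the same two steps as that of (a). Positivity of $g_i$ bounds the correlation of $T_i$ with any tensor which has no large rank-one component. Rank-one components are then handled by exchanging two indices of $T$ and using positivity again. In higher degree, both steps require control of all the moments of the random vectors at which the $g_i$ are evaluated.

Let $Z\in E_1\otimes\cdots\otimes E_p$, where the $E_j$ are Euclidean spaces and $p\geqslant2$. We call $1,\ldots,p$ the \textit{legs} of $Z$. For a nonempty proper set $U$ of legs, let $Z_U$ be $Z$ written as a matrix with rows indexed by the legs in $U$ and columns by the others. Put
\[
\rho_U(Z)=Z_UZ_U^\top,\qquad\|Z\|_\flat=\max_U\|Z_U\|.
\]
If $U'\subset U$, then $\rho_{U'}$ is a partial trace of $\rho_U$, and partial traces preserve $\preceq$. Applying an operator of norm at most 1 to legs outside $U$ can only decrease $\rho_U$. A \textit{slice} of a tensor is obtained by fixing one index. The diagonal entries of $\rho_j(Z)$ are the squared Euclidean norms of the slices along leg $j$.

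The first lemma uses an orientation argument like that of Mingo and Speicher \cite{misp12} for graphs of matrices.

\begin{lemma}\label{lem:graph}
Place tensors $Z_1,\ldots,Z_s$, $s\geqslant2$, at the vertices of a connected multigraph without loops, and contract one pair of legs along each edge. If every tensor keeps at least one free leg, the resulting tensor $Z$ satisfies $\|Z\|_\flat\leqslant\prod_v\|Z_v\|_\flat$.
\end{lemma}
\begin{proof}
Divide the free legs into two nonempty sets, inputs and outputs. Choose one free leg at each vertex, so that both kinds are chosen; this is possible since $s\geqslant2$. Call each vertex an input or an output vertex accordingly. List first the input vertices, by decreasing distance to the set of output vertices. List then the output vertices, by increasing distance to the set of input vertices. Orient every edge forwards.

Each input vertex has a later neighbour, and each output vertex has an earlier one. So every vertex has an incoming leg and an outgoing leg. The matrix of $Z$ is thus a product, in the listed order, of operators $(Z_v)_U\otimes I$ with $U$ nonempty and proper.
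\end{proof}

For $Z\in E_1\otimes\cdots\otimes E_p$, let $Z(\partial)=\sum Z_{i_1\ldots i_p}\partial_{x_{1,i_1}}\cdots\partial_{x_{p,i_p}}$. It acts on polynomials in the \textit{blocks} of variables $x_j\in E_j$.

\begin{lemma}\label{lem:moment}
For every integer $Q\geqslant2$ there is $c>0$, independent of the dimensions, with the following property. If $2\leqslant p\leqslant Q$ and $\|Z\|_\flat\leqslant c$, there is a random vector $X$ in $E=E_1\oplus\cdots\oplus E_p$ such that
\begin{equation}\label{eq:moment}
\EE G(X)=\EE\big(e^{Z(\partial)}G\big)(\gamma)
\end{equation}
for all polynomials $G$ of degree at most $Q$, where $\gamma$ is standard Gaussian. In particular each block $X_j$ has standard Gaussian moments up to order $Q$.
\end{lemma}
\begin{proof}
Identity (\ref{eq:moment}) says that the formal series $\log\EE e^{\langle t,X\rangle}$ agrees up to degree $Q$ with $|t|^2/2+Z(t_1,\ldots,t_p)$.

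Consider the space of tuples $Y=(Y_2,\ldots,Y_Q)$ of symmetric tensors $Y_j\in E^{\otimes j}$, with norm $\|Y\|=\max_j\|Y_j\|_\flat$. We identify $Y$ with the polynomial $\sum_jY_j(t,\ldots,t)$. Symmetrization does not increase $\|\cdot\|_\flat$, so the polynomial $Z(t_1,\ldots,t_p)$ is an element $\widetilde Z$ of norm at most $c$.

Take $M=\binom Q2$ independent standard Gaussian vectors $\gamma_{j,a}$ in $E$, for $1\leqslant a<j\leqslant Q$, and set
\[
X(Y)=M^{-1/2}\sum_{j,a}\gamma_{j,a}+\sum_jM^{(j-1)/2}\,Y_j(\gamma_{j,1},\ldots,\gamma_{j,j-1},\cdot).
\]
This vector is centered. We compute its cumulants up to order $Q$ by the diagram formula \cite{peta11}: a joint cumulant of products of Gaussians is the sum over the connected Wick pairings.

The pairings with no tensor $Y_j$ give $|t|^2/2$. Those with exactly one give $\sum_jY_j(t,\ldots,t)$, because tilting by the linear part shifts each $\gamma_{j,a}$ by $M^{-1/2}t$. Every other pairing contracts between 2 and $Q$ tensors $Y_j$ along a connected multigraph. There are no loops, since the arguments of one copy of $Y_j$ are independent, and the last leg of each copy is free. The number of pairings and their numerical factors are bounded in terms of $Q$.

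By Lemma~\ref{lem:graph}, the cumulant series of $X(Y)$ is therefore $|t|^2/2+Y+\Phi(Y)$ up to degree $Q$, where $\Phi$ is continuous and $\|\Phi(Y)\|\leqslant C_Q\|Y\|^2$ for $\|Y\|\leqslant1$. If $c$ is small, $Y\mapsto\widetilde Z-\Phi(Y)$ maps the ball of radius $2c$ into itself. Brouwer's theorem gives a fixed point $Y$, and we take $X=X(Y)$. The last assertion holds because $Z(\partial)$ annihilates polynomials in a single block.
\end{proof}

Fix $\eps>0$ and an even integer $Q\geqslant2k$ with $Q\eps>k^2+k+3$. We call a closed subset $K$ of a Euclidean space \textit{large} if it contains the unit ball, and if every random vector with standard Gaussian moments up to order $Q$ falls outside $K$ with probability at most $n^{-k^2-2}$.

Suppose that matrices $M_r$ have $O(n^k)$ rows and columns, and that $\|\sum_rM_rM_r^\top\|$ and $\|\sum_rM_r^\top M_r\|$ are $\lesssim1$. Then
\begin{equation}\label{eq:large}
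\Big\{x:\Big\|\sum_rx_rM_r\Big\|\leqslant n^\eps\Big\}\quad\text{is large}
\end{equation}
for large $n$. It contains the unit ball by Cauchy--Schwarz. The probability bound follows from Markov's inequality and (\ref{eq:nck}) with $2q=Q$, whose left side involves only moments of order $Q$.

Let $E_0,\ldots,E_p$ be Euclidean spaces with $1\leqslant p<D$ and $\prod_j\dim E_j\leqslant n^k$. A \textit{dominated system} consists of large sets $K_j\subseteq E_j$, multilinear forms $H_1,\ldots,H_n$ on $E_0\times\cdots\times E_p$, and polynomials $G_1,\ldots,G_n$ of degree at most $D$, such that
\begin{enumerate}
\item[(S1)] $|H_l|\leqslant G_l$ for all $l$, and $\sum_lG_l\leqslant1$, on $K=K_0\times\cdots\times K_p$;
\item[(S2)] every monomial of every $G_l$ omits at least one block.
\end{enumerate}

Suppose that each block of a random vector $X$ either is a fixed point of $K_j$ or has standard Gaussian moments up to order $Q$. Then
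\begin{equation}\label{eq:tail}
|\EE H_l(X)|\leqslant\EE G_l(X)+\frac1n,\qquad\sum_l\EE G_l(X)\leqslant2.
\end{equation}
Indeed, as polynomials in the vector $x'$ of random blocks, $H_l$ and $G_l$ are bounded by 1 on the unit ball, hence by $C(1+|x'|)^D$ everywhere. By Cauchy--Schwarz, the event $X\notin K$ contributes $\lesssim n^{kD/2}n^{-k^2/2-1}=o(1/n)$ to $\EE(|H_l|+|G_l|)$.

\begin{lemma}\label{lem:base}
In a dominated system, $\sum_l|\langle H_l,Z_l\rangle|\lesssim\max_l\|Z_l\|_\flat$ for all tensors $Z_1,\ldots,Z_n$.
\end{lemma}
\begin{proof}
Scale so that $\|Z_l\|_\flat\leqslant c$, and let $X^l$ be given by Lemma~\ref{lem:moment} for $Z_l$. Then $\EE H_l(X^l)=\langle H_l,Z_l\rangle$. By (S2) we have $Z_l(\partial)G_l=0$, so $\EE G_l(X^l)=\EE G_l(\gamma)$. Now (\ref{eq:tail}) bounds the sum by 3.
\end{proof}

The next lemma is the key step. When the tensors $Z_l$ differ only by an operator on one leg, it is enough to control single legs.

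\begin{lemma}\label{lem:twist}
Consider a dominated system. Let $W\in E_0\otimes\cdots\otimes E_p$ satisfy $\|\rho_j(W)\|\leqslant1$ for $j=1,\ldots,p$. Let $J_1,\ldots,J_n$ be operators of norm at most 1 acting on leg 0. Then
\[
\sum_l|\langle H_l,J_lW\rangle|\lesssim n^{(p-1)\eps}.
\]
\end{lemma}
\begin{proof}
We use induction on $p$. The case $p=1$ is Lemma~\ref{lem:base}.

\smallskip\noindent\textit{Decomposition of $W$.} We go through the sets $U\subseteq\{1,\ldots,p\}$ with $|U|\geqslant2$ in order of nondecreasing size, and remove one piece from $W$ for each. We keep $\|\rho_j(W)\|\leqslant1$ for $j\geqslant1$, and $\|\rho_{U'}(W)\|\leqslant\Lambda$ for all sets $U'$ already treated. Initially $\Lambda=1$, and the singletons count as treated.

Let $U$ be the next set, and let $P$ be the spectral projection of $\rho=\rho_U(W)$ for the eigenvalues greater than $\Lambda$. Let $E'$ be its range. Write
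\[
PW=VW',\qquad V=\rho^{1/2}|_{E'},\qquad W'=\rho^{-1/2}PW.
\]
We regard $V$ as a tensor with the legs in $U$ and one leg $E'$. In $W'$, the legs in $U$ are replaced by the single leg $E'$. We have three facts.
\begin{enumerate}
\item[(1)] $\|\rho_{U'}(V)\|\leqslant\Lambda$ for $\varnothing\neq U'\subsetneq U$, since $VV^\top\preceq\rho$.
\item[(2)] The matrix $\rho_{E'}(W')$ is the identity.
\item[(3)] $\rho_{U'}(W')\preceq\Lambda^{-1}\rho_{U'}(W)$ for $U'$ disjoint from $U$.
\end{enumerate}

Replace $W$ by $W-PW$. Its matrix $\rho_U$ has norm at most $\Lambda$. Consider a set $U'$ already treated. If $U'$ is contained in $U$ or disjoint from $U$, which covers the singletons, then $\rho_{U'}$ has not increased.

Otherwise $U\cap U'$, $U\setminus U'$ and $U'\setminus U$ are all nonempty. Let $O$ be the set of legs outside $U\cup U'$. The matrix $(PW)_{U'}$ is the composition of two maps, each tensored with an identity. The first is $V$, from the legs $U\setminus U'$ to the legs $U\cap U'$ and $E'$. By (1) its norm is at most $\sqrt\Lambda$. The second is $W'$, from the legs $E'$ and $O$ to the legs $U'\setminus U$. By (3) its norm is at most 1, as $U'\setminus U$ has been treated. Thus $\|(W-PW)_{U'}\|\leqslant2\sqrt\Lambda$, and we continue with $4\Lambda$ in place of $\Lambda$.

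There are fewer than $2^k$ steps, so $\Lambda\lesssim1$ throughout. Every bipartition of the legs has a side avoiding leg 0. Hence the final remainder $W_0$ satisfies $\|J_lW_0\|_\flat\leqslant\|W_0\|_\flat\lesssim1$, and Lemma~\ref{lem:base} bounds its contribution.

\smallskip\noindent\textit{Contribution of a piece $VW'$.} We build a dominated system in which the blocks in $U$ are replaced by one block $\xi\in E'$. The set
\[
K'=\{\xi\in E':\|V\xi\|_\flat\leqslant n^\eps\}
\]
is large. This follows from (1) and (\ref{eq:large}), applied to the block diagonal matrix formed by all the $(V\xi)_{U'}$. Let $\theta=cn^{-\eps}$, and denote by $x$ the blocks outside $U$. With $\gamma$ standard Gaussian on the blocks in $U$, define
\[
H_l'(\xi,x)=\theta H_l(V\xi,x),\qquad G_l'(\xi,x)=\EE\big(e^{\theta(V\xi)(\partial)}G_l\big)(\gamma,x).
\]
The polynomial $G_l'$ has degree at most $D$. A monomial of $G_l'$ which contains $\xi$ comes from monomials of $G_l$ containing all blocks in $U$, so it omits a block outside $U$. Thus (S2) holds.

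Let $\xi\in K'$, and let $x_j\in K_j$ for $j\notin U$. Lemma~\ref{lem:moment}, applied to $\theta V\xi$, gives a random vector $X$, independent of $l$, with $H_l'(\xi,x)=\EE H_l(X,x)$ and $G_l'(\xi,x)=\EE G_l(X,x)$. By (\ref{eq:tail}), the forms $H_l'/3$ and the polynomials $(G_l'+1/n)/3$ satisfy (S1).

The new system has fewer blocks, and $W'$ satisfies the hypothesis by (2) and (3). By induction,
\[
\sum_l|\langle H_l,J_lVW'\rangle|=\theta^{-1}\sum_l|\langle H_l',J_lW'\rangle|\lesssim n^\eps n^{(p-2)\eps}.
\]
Summing over the pieces completes the proof.
\end{proof}

We return to the capacity $\mu$. For a family of tensors $\alpha=(\alpha_i)_{i\in N}$, let $s(\alpha)$ be the largest Euclidean norm of a slice of any $\alpha_i$. For vectors, a slice is a single entry.

\begin{lemma}\label{lem:product}
Let $a\geqslant b\geqslant1$ with $a+b=D$. For all $\alpha_i\in(\RR^n)^{\otimes a}$ and $\beta_i\in(\RR^n)^{\otimes b}$,
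\[
\Big|\sum_i\langle T_i,\alpha_i\otimes\beta_i\rangle\Big|\lesssim n^{1/2+2k\eps}\,s(\alpha)\,s(\beta).
\]
\end{lemma}
\begin{proof}
Normalize so that $s(\alpha)=n^{-1/2}$ and $s(\beta)=1$. Let $W=\sum_ie_i\otimes\alpha_i$, with legs $0,\ldots,a$. Let $\beta_{i,l}$ be the slice of $\beta_i$ with first index $l$. Take independent uniform vertices $y_1,\ldots,y_{b-1}$ of $\cube$, and put $y=y_1\otimes\cdots\otimes y_{b-1}$ (so $y=1$ if $b=1$). Let $J_l(y)$ be the diagonal matrix with entries $\langle\beta_{i,l},y\rangle$, $i\in N$. Since $\EE\langle\beta_{i,l},y\rangle y=\beta_{i,l}$ and $T$ is symmetric,
\begin{equation}\label{eq:swap}
\sum_i\langle T_i,\alpha_i\otimes\beta_i\rangle=\EE\sum_l\big\langle T_l,(J_l(y)W)\otimes y\big\rangle.
\end{equation}
By hypercontractivity, $\EE\max_l\|J_l(y)\|\lesssim n^\eps$.

Fix $y_1,\ldots,y_{b-1}$. Put $B_0=I$ and $B_j=(I+\rho_j(W))^{1/2}$ for $1\leqslant j\leqslant a$. The diagonal entries of $B_j^2$ are at most 2. So the sets $K_j=\{x:n^{-\eps}B_jx\in\cube\}$ are large, by (\ref{eq:large}) for diagonal matrices. Define
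\begin{align*}
H_l(x_0,\ldots,x_a)&=\delta(2D)^{-D}\,T_l(n^{-\eps}B_0x_0,\ldots,n^{-\eps}B_ax_a,y_1,\ldots,y_{b-1}),\\
G_l(x_0,\ldots,x_a)&=\delta\,\bar g_l(n^{-\eps}B_0x_0,\ldots,n^{-\eps}B_ax_a,y_1,\ldots,y_{b-1}).
\end{align*}
For a small constant $\delta>0$, (S1) follows from Lemma~\ref{lem:basic}. Condition (S2) holds because $G_l$ is even in each of its $a+1$ blocks and has degree at most $D\leqslant2a$.

The tensor $\widetilde W=(B_0^{-1}\otimes\cdots\otimes B_a^{-1})W$ satisfies $\rho_j(\widetilde W)\preceq I$ for $j\geqslant1$. Applying Lemma~\ref{lem:twist} to it gives
\[
\sum_l\big|\big\langle T_l,(J_l(y)W)\otimes y\big\rangle\big|\lesssim n^{(a+1)\eps}\,n^{(a-1)\eps}\max_l\|J_l(y)\|.
\]
Take expectations and use (\ref{eq:swap}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
Let $S_i$ be $n^{-D/2}$ times the tensor of the signs of the entries of $T_i$. Then
\[
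\|T\|_1=n^{D/2}\sum_i\langle T_i,S_i\rangle,
\]
and every slice of $S_i$ has squared norm at most $1/n$.

We decompose $S_i$ greedily, in the manner of \cite{frka99}. Start with $Z=S_i$. As long as some $Z_U$ has a singular value $\sigma>n^{-1/4}$, subtract from $Z$ the corresponding term $\sigma\,\alpha\otimes\beta$, where $\alpha,\beta$ are unit tensors on complementary sets of legs. The squared Euclidean norm of $Z$ drops by $\sigma^2$, so the process stops. We obtain
\[
S_i=Z_i+\sum_r\sigma_{ir}\,\alpha_{ir}\otimes\beta_{ir},\qquad\|Z_i\|_\flat\leqslant n^{-1/4},\quad\sigma_{ir}>n^{-1/4},
\]
where the bipartition of the legs may depend on $r$.

The forms $T_l(n^{-\eps}x_1,\ldots,n^{-\eps}x_D)$ and the polynomials $\bar g_l(n^{-\eps}x_1,\ldots,n^{-\eps}x_D)$, multiplied by suitable constants, form a dominated system with all sets equal to $n^\eps\cube$. By Lemma~\ref{lem:base},
\begin{equation}\label{eq:rest}
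\sum_i|\langle T_i,Z_i\rangle|\lesssim n^{-1/4+D\eps}.
\end{equation}

Each subtraction lowers $\rho_U(Z)$ by $\sigma^2\alpha\alpha^\top$, and the matrix $\rho$ of the complementary legs by $\sigma^2\beta\beta^\top$. So the squared norm of each slice of $Z$ drops by $\sigma^2$ times the squared norm of the corresponding slice of $\alpha$ or $\beta$. For any given slice, these drops add up to at most $1/n$.

Fix one bipartition, and name the factors so that $\alpha$ has at least as many legs as $\beta$. Summing only over the terms with this bipartition, put
\[
\alpha_i=\sum_r\sqrt{\sigma_{ir}}\,\gamma_r\alpha_{ir},\qquad\beta_i=\sum_r\sqrt{\sigma_{ir}}\,\gamma_r\beta_{ir},
\]
with independent standard Gaussians $\gamma_r$. Then $\EE\,\alpha_i\otimes\beta_i=\sum_r\sigma_{ir}\alpha_{ir}\otimes\beta_{ir}$. Since $\sigma_{ir}\leqslant n^{1/4}\sigma_{ir}^2$, every slice of $\alpha_i$ or $\beta_i$ has expected squared norm at most $n^{-3/4}$. Hence $\EE\,s(\alpha)s(\beta)\lesssim n^{-3/4+2\eps}$. By Lemma~\ref{lem:product}, the terms with this bipartition contribute $\lesssim n^{-1/4+(2k+2)\eps}$ to $\sum_i\langle T_i,S_i\rangle$.

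Adding the fewer than $2^D$ bipartitions and (\ref{eq:rest}), we get
\[
\|T\|_1\lesssim n^{D/2-1/4+(2k+2)\eps}=n^{k/2-3/4+(2k+2)\eps}.
\]
As $\eps$ is arbitrary, Lemma~\ref{lem:basic}(iii) concludes the proof.
\end{proof}

\begin{remark}
We have not determined the exact exponent for any $k\geqslant5$. For $k=5$ it lies between $5/3$ and $7/4$. By (a), the number $3/4$ in (c) is the best one that is valid for all $k\geqslant3$.
\end{remark}

\section{Bounds of the interaction transforms}
The interaction transform and the Banzhaf interaction transform of $\mu$ are given by (see \cite{grmaro00})
\[
I^\mu(A)=\sum_{B\supseteq A}\frac{m^\mu(B)}{|B\setminus A|+1},\qquad I_{\mathrm B}^\mu(A)=\sum_{B\supseteq A}\frac{m^\mu(B)}{2^{|B\setminus A|}}.
\]
Their single values have the same bounds as those of $m^\mu$ \cite{grmi15}. Up to constants, this remains true for the total variation.

\begin{corollary}
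For fixed $k\geqslant3$, the maxima of $\sum_A|I^\mu(A)|$ and of $\sum_A|I^\mu_{\mathrm B}(A)|$ over $\NC^{\leqslant k}(N)$ are both $\asymp V_k(n)$. They therefore satisfy all the bounds of Theorem~\ref{th:main}.
\end{corollary}
\begin{proof}
On functions supported by the sets of size at most $k$, each transform is the identity plus an operator $\Theta$ which sends a set to a combination of its proper subsets. The operator $\Theta$ has norm at most $2^k$ on $\ell_1$, and $\Theta^{k+1}=0$. So the transform and its inverse have norm $\lesssim1$ on $\ell_1$.
\end{proof}

\section{Comparison with $\{0,1\}$-valued capacities}
Since the vertices of $\NC^{\leqslant k}(N)$ are unknown, Grabisch and Labreuche \cite{grla22} propose to keep only the $\{0,1\}$-valued ones, whose number is polynomial in $n$. They observe that little is lost for $n=4$, $k=3$, and conjecture that this persists for larger $n$. We give two worst-case measures of the loss: the first is unbounded, and the second does not tend to zero.

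\begin{corollary}
Fix $k\geqslant3$. Let $\lambda_k(n)$ be the least $\lambda$ such that every $\mu\in\NC^{\leqslant k}(N)$ can be written as $\sum_jc_j\nu_j$, with $\{0,1\}$-valued $\nu_j\in\NC^{\leqslant k}(N)$ and $\sum_j|c_j|\leqslant\lambda$. Then $\lambda_k(n)\asymp V_k(n)$. In particular $\lambda_3(n)\asymp n^{3/4}$.
\end{corollary}
\begin{proof}
The expansion in unanimity games gives $\lambda_k(n)\leqslant V_k(n)$. Conversely, a $\{0,1\}$-valued function of degree at most $k$ depends on at most $k2^{k-1}$ variables \cite{nisz94}, so its total variation is $\lesssim1$.
\end{proof}

\begin{proposition}
Let $\mathscr V$ be a family of $e^{o(n)}$ normalized capacities on $N$. There is $\mu\in\NC^{\leqslant3}(N)$ such that $\max_A|\mu(A)-\nu(A)|\geqslant\frac16-o(1)$ for every $\nu$ in the convex hull of $\mathscr V$.
\end{proposition}
\begin{proof}
Let $d$ be the largest power of 2 not exceeding $n$; we use only $d$ variables. Let $h_0=\1,h_1,\ldots,h_{d-1}$ be the rows of a Hadamard matrix, and let $A_t$ be the set of coordinates where $h_t$ equals 1. For signs $\sigma_t$, put
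\[
F(x)=\frac1d\sum_{i=1}^dx_i+\frac13\sum_{t=1}^{d-1}\sigma_t\Big(\frac{\langle h_t,x\rangle}d\Big)^3.
\]
By Parseval's identity $\partial_iF\geqslant0$ on $[-1,1]^d$. Also $F(\pm\1)=\pm1$ and $F(h_t)=\sigma_t/3$ for $t\geqslant1$. So $(1+F)/2$ defines $\mu\in\NC^{\leqslant3}(N)$ with $\mu(A_t)=\frac12+\frac{\sigma_t}6$.

By Hoeffding's inequality and a union bound, the signs can be chosen so that the average of $\sigma_t(\nu(A_t)-\frac12)$ over $t\geqslant1$ is $o(1)$, uniformly for $\nu\in\mathscr V$. The same then holds on the convex hull of $\mathscr V$. For $\mu$ this average is $\frac16$.
\end{proof}

\end{document}
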